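# A short proof of the progress rates of a multi-recombinative evolution strategy on the Rastrigin function

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given for the first and second order progress rates of the $(\mu/\mu_I,\lambda)$-ES on the Rastrigin function, which were derived by Omeradzic and Beyer. As in their work, dimensionality $N$ and population size $\mu$ tend to infinity at a constant truncation ratio, component equipartition is assumed, and $\mu=o(N)$ is required for the second order formula. Selection is described by a random threshold that is independent of the offspring under consideration, which removes all integrals over order statistic densities. Both rates then follow from one linear expansion and Gaussian integration by parts. The original assumption of a normally distributed quality gain is replaced by a proven estimate, and error bounds for finite $N$ and $\mu$ are obtained.

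*Keywords:* Evolution strategy, Progress rate, Rastrigin function, Stein's method

## 1. Introduction

Progress rate analysis describes an Evolution Strategy (ES) by its expected displacement within one generation. It is well developed for unimodal test functions such as the sphere [2] and the ellipsoid [3]. Its main technical obstacle is selection, after which the mutations are neither independent nor normally distributed. Omeradzic and Beyer [11] carried the analysis over to the highly multimodal Rastrigin function

$$f(\mathbf y)=\sum_{j=1}^N f_j(y_j),\qquad f_j(y)=y^2+A(1-\cos(\alpha y)),\tag{1}$$

with amplitude $A\ge0$ and frequency $\alpha>0$.

The algorithm considered is the $(\mu/\mu_I,\lambda)$-ES. Given a centroid $\mathbf y\in\mathbb R^N$ and a mutation strength $\sigma>0$, it draws $\lambda$ independent mutations $\mathbf x\sim\sigma\mathcal N(\mathbf 0,\mathbf 1)$ and ranks them by increasing $f(\mathbf y+\mathbf x)$. With $\mathbf x_{m;\lambda}$ denoting the mutation of rank $m$, the new centroid is

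$$\mathbf y'=\mathbf y+\frac1\mu\sum_{m=1}^\mu\mathbf x_{m;\lambda}.\tag{2}$$

The truncation ratio $\vartheta=\mu/\lambda\in(0,1)$ is fixed. The main result of [11], given there in Eqs. (96), (155), and (156), is the pair of component-wise progress rates

$$\varphi_i\simeq c_\vartheta\frac{\sigma^2}{D_Q}\Big(2y_i+\mathrm e^{-\frac12(\alpha\sigma)^2}\alpha A\sin(\alpha y_i)\Big),\qquad \varphi_i^{\mathrm{II}}\simeq2y_i\varphi_i-\frac{\sigma^2}{\mu}.\tag{3}$$

Here $D_Q^2$ is the variance of the offspring fitness and $c_\vartheta=\phi(\Phi^{-1}(\vartheta))/\vartheta$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. The formulas refer to the limit $N,\mu\to\infty$ under component equipartition, and the second one requires $\mu=o(N)$.

A linearized predecessor of (3) appeared in [10], a longer derivation in [12], and an aggregated progress rate in [13]. The derivation in [11] appears to be the shortest available. It reduces up to five-fold integrals over order statistic densities, passes to infinite populations, assumes a normally distributed quality gain, and evaluates the remaining integrals after further approximations.

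The present proof rests on two observations. First, one or two given offspring are selected exactly if they beat a threshold determined by the other offspring. Second, a single component shifts the probability of beating a threshold almost linearly. Within the normal model of [11], the second observation is just Taylor's theorem. One additional lemma makes that model unnecessary. The outcome is (3) for the actual algorithm, with additive error bounds stated in Theorems 1 and 2. The four large population theorems of [11] follow in a few lines, and no result of [11] is used.

Several ingredients have a history. Akimoto, Auger, and Hansen [1, Lemma 5] work with unsorted offspring, taken singly and in pairs, in their rigorous analysis of convex quadratic functions. The linear response of a small component to truncation selection is a classical approximation in quantitative genetics [8,9]. Lemma 2 uses Stein's method [14] with the covariance kernels of [4,5], and its treatment of short intervals is related to the concentration inequality approach described in [6].

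Section 2 defines the progress rates and establishes the linear expansion. Sections 3 and 4 treat the first and second order rate, respectively. Section 5 contains concluding remarks.

## 2. Progress measures and quality gain distribution

A component $i$ is fixed throughout, and $N\ge2$ and $2\le\mu<\lambda$ are assumed. For given $\mathbf y$ and $\sigma$, the progress rates are

$$\varphi_i:=\mathrm E[y_i-y_i'],\qquad\varphi_i^{\mathrm{II}}:=\mathrm E[y_i^2-(y_i')^2].\tag{4}$$

The quality gain $Q=f(\mathbf y+\mathbf x)-f(\mathbf y)$ is the sum of the independent terms $Q_j(x_j)=f_j(y_j+x_j)-f_j(y_j)$, and $D_Q^2:=\mathrm{Var}[Q]$. It is standardized by setting

$$\xi_j:=\frac{x_j}{\sigma},\qquad z_j(s):=\frac{Q_j(\sigma s)-\mathrm E[Q_j]}{D_Q},\qquad Z_j:=z_j(\xi_j),\qquad Z:=\sum_{j=1}^NZ_j.$$

Ranking by $f$ is the same as ranking by $Z$. Each $z_j$ is real analytic and tends to infinity as $|s|\to\infty$, so it takes every value only finitely often. Hence every nonempty sum of the $Z_j$ has a continuous distribution function, and ties have probability zero. The distribution function of $Z$ is denoted by $F$.

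All errors will be measured by

$$\varepsilon^2:=\beta_i^2+\sum_{j=1}^N\beta_j^4,\qquad\text{where}\quad\beta_j:=\sqrt{\mathrm{Var}[Z_j]}.\tag{5}$$

Since $\sum_j\beta_j^2=1$, one has $\varepsilon^2\le2\max_j\beta_j^2\le2$. The constants in all $O$-terms of the finite-$N$ estimates depend only on $A$, $\alpha$, and $\vartheta$. In particular, $\sigma$ may depend on $\mathbf y$ and $N$, as it does for scale-invariant mutations.

For the limit $N\to\infty$, *component equipartition* is needed only in the form

$$\varepsilon^2=O(1/N).\tag{6}$$

This follows from the assumptions $y_j^2\approx\|\mathbf y\|^2/N$ and $D_Q^2=\Theta(N)$ of [11, Eqs. (12), (13)], even if the former is weakened to $\max_jy_j^2=O(\|\mathbf y\|^2/N)$. Indeed, the standard deviation of $Q_j$ differs by at most $A$ from that of its quadratic part, $s_j=(4\sigma^2y_j^2+2\sigma^4)^{1/2}$. Thus $\sum_js_j^2=O(N)$ and $\max_js_j^2=O(\frac1N\sum_js_j^2)=O(1)$. It follows that $\max_j\mathrm{Var}[Q_j]=O(1)$ and $\max_j\beta_j^2=O(1/N)$.

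Two standard identities for $\xi\sim\mathcal N(0,1)$ will be used:

$$\mathrm E[\cos(\theta+\omega\xi)]=\mathrm e^{-\omega^2/2}\cos\theta,\qquad\mathrm E[\mathrm{He}_n(\xi)u(\xi)]=\mathrm E[u^{(n)}(\xi)].\tag{7}$$

The second is integration by parts, valid for smooth $u$ with polynomially bounded derivatives. The Hermite polynomials satisfy $\mathrm{He}_1(s)=s$, $\mathrm{He}_2(s)=s^2-1$, and $\mathrm E[\mathrm{He}_n(\xi)^2]=n!$. The Cauchy–Schwarz inequality therefore gives

$$\big|\mathrm E[z_j^{(n)}(\xi)]\big|\le\sqrt{n!}\,\beta_j.\tag{8}$$

From now on $\omega:=\alpha\sigma$. By (7), the mean slope and the mean curvature of $f_i$ are

$$\begin{aligned}g_i&:=\mathrm E[f_i'(y_i+x_i)]=2y_i+\mathrm e^{-\omega^2/2}\alpha A\sin(\alpha y_i),\\ b_i&:=\mathrm E[f_i''(y_i+x_i)]=2+\mathrm e^{-\omega^2/2}\alpha^2A\cos(\alpha y_i).\end{aligned}\tag{9}$$

The identities (7) also give the variances of the quadratic and the cosine part of $Q_j$, and their covariance. This yields the closed form of $D_Q$, which is needed only to evaluate (3):

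$$\begin{aligned}D_Q^2=\sum_{j=1}^N\Big[&s_j^2+\frac{A^2}{2}\big(1-\mathrm e^{-\omega^2}\big)\big(1-\mathrm e^{-\omega^2}\cos(2\alpha y_j)\big)\\&+2A\alpha\sigma^2\mathrm e^{-\omega^2/2}\big(\alpha\sigma^2\cos(\alpha y_j)+2y_j\sin(\alpha y_j)\big)\Big].\end{aligned}$$

The first lemma bounds each component by its standard deviation, uniformly in $\mathbf y$ and $\sigma$.

**Lemma 1.** *For all $j$ and $s\in\mathbb R$, one has $|z_j(s)|+|z_j'(s)|=O\big(\beta_j(1+|s|)^4\big)$.*

**Proof.** The index $j$ is dropped. With $\kappa=\sigma^2/D_Q$,

$$z''(s)=\kappa\big(2+A\alpha^2\cos(\alpha y+\omega s)\big),\qquad z^{(4)}(s)=-\kappa\omega^2A\alpha^2\cos(\alpha y+\omega s).$$

Hence $z''+z^{(4)}/\omega^2=2\kappa$. Taking expectations and using (8) gives $\kappa\min(1,\omega^2)\le4\beta$. Therefore $\sup|z''|=O(\beta)$ if $\omega\ge1$, and $\sup|z^{(4)}|=O(\beta)$ if $\omega<1$. By (8) and the mean value theorem, a bound $z^{(n+1)}(s)=O(\beta(1+|s|)^r)$ implies

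$$|z^{(n)}(s)|\le\big|\mathrm E[z^{(n)}(\xi)]\big|+\mathrm E\big|z^{(n)}(s)-z^{(n)}(\xi)\big|=O\big(\beta(1+|s|)^{r+1}\big).$$

At most four such steps prove the claim. □

The next lemma replaces the normality assumption. A single component changes $Z$ by an amount of order $\varepsilon$. The error must therefore be $o(\varepsilon)$ on intervals of that length.

**Lemma 2.** *Let $W=Z$ or $W=Z-Z_i$. For every interval $I$ of length $|I|\le\infty$, with $\ell:=\min(|I|,1)$,*

$$\Pr\{W\in I\}=\Pr\{\xi\in I\}+O\big(\varepsilon^2+\varepsilon\sqrt\ell\,\big).\tag{10}$$

**Proof.** For a piecewise continuous, polynomially bounded $u$ with $\mathrm E[u(\xi)]=0$, define

$$Su(s):=\frac1{\phi(s)}\int_s^\infty u(r)\phi(r)\,\mathrm dr=\pm\int_0^\infty u(s\pm r)\,\mathrm e^{-|s|r-r^2/2}\,\mathrm dr,\tag{11}$$

with the upper sign for $s\ge0$ and the lower sign for $s<0$. From $(\phi\,Su)'=-\phi u$ one obtains

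$$u(s)=s\,Su(s)-(Su)'(s),\qquad\mathrm E[u(\xi)h(\xi)]=\mathrm E[Su(\xi)\,h'(\xi)].\tag{12}$$

The first identity holds wherever $u$ is continuous. The second holds for continuous, piecewise $C^1$ functions $h$ with polynomially bounded derivative.

Set $\tau_j:=Sz_j(\xi_j)\,z_j'(\xi_j)$. Then $\mathrm E[\tau_j]=\beta_j^2$ by (12), and $\mathrm E[\tau_j^2]=O(\beta_j^4)$ by (11) and Lemma 1. Let $\tau$ be the sum of the $\tau_j$ over the components of $W$. By independence,

$$\eta^2:=\mathrm E[(\tau-1)^2]\le\sum_{j=1}^N\mathrm E[\tau_j^2]+\beta_i^4=O(\varepsilon^2).$$

Now let $p=\Pr\{W\in I\}$, $\gamma=\Pr\{\xi\in I\}\le\ell$, and $G=S(\mathbb 1_I-\gamma)$. By (11), $G$ is the difference of two terms with values in $[0,2\ell]$. Thus $|G|\le2\ell$, and (12) gives $|G'(s)|\le\mathbb 1_I(s)+\gamma+2\ell|s|$.

The second identity in (12), applied to $\xi_j$ with the other components held fixed, yields $\mathrm E[Z_jG(W)]=\mathrm E[\tau_jG'(W)]$ for every component $j$ of $W$. Summing over these $j$ gives

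$$p-\gamma=\mathrm E[WG(W)-G'(W)]=\mathrm E[(\tau-1)G'(W)].$$

With $d=|p-\gamma|$, the Cauchy–Schwarz inequality and $\mathrm E[W^2]\le1$ lead to

$$d\le\eta\big(\sqrt p+\gamma+2\ell\big)\le\eta\big(\sqrt d+4\sqrt\ell\,\big)\le\tfrac12(\eta^2+d)+4\eta\sqrt\ell.$$

Hence $d\le\eta^2+8\eta\sqrt\ell$. □

Both progress rates will be expressed through the truncated moments

$$M_n(t):=\mathrm E\big[\xi_i^n\,\mathbb 1\{Z<t\}\big],\qquad n=1,2.\tag{13}$$

**Lemma 3.** *The quantities $\sigma g_i/D_Q$ and $\sigma^2b_i/D_Q$ are $O(\varepsilon)$, and uniformly in $t\in\mathbb R$,*

$$M_1(t)=-\phi(t)\frac{\sigma g_i}{D_Q}+O(\varepsilon^{3/2}),\qquad M_2(t)=F(t)-\phi(t)\frac{\sigma^2b_i}{D_Q}+O(\varepsilon^{3/2}).\tag{14}$$

**Proof.** The two quantities equal $\mathrm E[z_i'(\xi)]$ and $\mathrm E[z_i''(\xi)]$, so the first claim follows from (8). The variable $W=Z-Z_i$ is independent of $\xi_i$. For real $v$, Lemma 2 and Taylor's theorem for $\Phi$ give

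$$\Pr\{W<t-v\}=\Pr\{W<t\}-\phi(t)v+O\big(v^2+\varepsilon^2+\varepsilon\sqrt{|v|}\,\big).\tag{15}$$

Insert $v=Z_i$, which is $O(\varepsilon(1+|\xi_i|)^4)$ by Lemma 1. Then multiply by $\mathrm{He}_n(\xi_i)$, $n=1,2$, and take expectations. The first term on the right vanishes, leaving

$$\mathrm E\big[\mathrm{He}_n(\xi_i)\,\mathbb 1\{Z<t\}\big]=-\phi(t)\,\mathrm E[\mathrm{He}_n(\xi_i)Z_i]+O(\varepsilon^{3/2}).$$

By (7), this is (14). □

If $W$ is taken to be normal, as in [11], Lemma 2 is not needed. The term $\varepsilon\sqrt{|v|}$ then disappears from (15), and the remainder in (14) becomes $O(\varepsilon^2)$. Under (6) this is the $O(1/N)$ truncation error of [11, Eq. (69)].

## 3. First order progress rate

The offspring are numbered in the order in which they are drawn. Let $\xi_i^{(l)}$ and $Z^{(l)}$ belong to offspring $l$, and let $\chi_l$ be the indicator that it is selected. The abbreviation $x_{m;\lambda}:=(\mathbf x_{m;\lambda})_i$ is used. For $k=1,2$, define the threshold

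$$T_k:=\text{the }(\mu-k+1)\text{-th smallest of }Z^{(k+1)},\dots,Z^{(\lambda)}.$$

It is independent of the first $k$ offspring. These are all selected if and only if at most $\mu-k$ of the others are better than the worst of them. Therefore, almost surely,

$$\chi_1=\mathbb 1\{Z^{(1)}<T_1\},\qquad\chi_1\chi_2=\mathbb 1\{Z^{(1)}<T_2\}\,\mathbb 1\{Z^{(2)}<T_2\}.\tag{16}$$

The variables $F(Z^{(l)})$ are independent and uniform on $[0,1]$. The $r$-th smallest of $n$ such variables has mean $r/(n+1)$ and variance at most $1/(n+2)$, see [7]. Consequently,

$$\mathrm E[F(T_1)]=\vartheta,\qquad\mathrm E|F(T_k)-\vartheta|=O(\mu^{-1/2}).\tag{17}$$

**Proposition 1.** *The first order progress rate is*

$$\varphi_i=-\frac\sigma\vartheta\,\mathrm E[M_1(T_1)].\tag{18}$$

*As $\mu\to\infty$ with $N$, $\mathbf y$, $\sigma$, and $\vartheta$ fixed, it converges to $-\sigma M_1(t_\vartheta)/\vartheta$, where $t_\vartheta:=F^{-1}(\vartheta)$.*

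**Proof.** One has $\sum_mx_{m;\lambda}=\sigma\sum_l\xi_i^{(l)}\chi_l$, and the $\lambda$ summands on the right have equal expectations. Conditioning on $T_1$ and using (16) gives (18). For the limit, the Cauchy–Schwarz inequality and (17) show that, for $k,n\in\{1,2\}$,

$$\mathrm E\big[(M_n(T_k)-M_n(t_\vartheta))^2\big]\le\mathrm E[\xi^{2n}]\;\mathrm E|F(T_k)-\vartheta|\to0.\qquad\square\tag{19}$$

The limit is [11, Theorem 2]. Indeed, let $p_x$ be the density of $x_i$ and $P_Q$ the distribution function of $Q$. Conditioning on $x_i$ gives

$$\sigma^nM_n(t_\vartheta)=\int_{-\infty}^\infty x_i^n\,p_x(x_i)\,P_Q\big(P_Q^{-1}(\vartheta)\,\big|\,x_i\big)\,\mathrm dx_i.\tag{20}$$

**Theorem 1 (First order progress rate).** *Let $\rho:=\varepsilon^{1/2}+\mu^{-1/2}$ and*

$$\hat\varphi_i:=c_\vartheta\frac{\sigma^2}{D_Q}\Big(2y_i+\mathrm e^{-\frac12(\alpha\sigma)^2}\alpha A\sin(\alpha y_i)\Big).$$

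*For all $\mathbf y\in\mathbb R^N$ and $\sigma>0$,*

$$\varphi_i=\hat\varphi_i+O(\sigma\varepsilon\rho).\tag{21}$$

*In particular, if $N,\mu\to\infty$ with constant $\vartheta$ and equipartition (6) holds, then $\varphi_i=\hat\varphi_i+o(\sigma/\sqrt N)$.*

**Proof.** The function $J=\phi\circ\Phi^{-1}$ is bounded on $(0,1)$ and differentiable at $\vartheta$, with $J(\vartheta)=\vartheta c_\vartheta$. Hence $J(p)-\vartheta c_\vartheta=O(|p-\vartheta|)$ on all of $(0,1)$. Lemma 2 for half-lines gives $\sup|F-\Phi|=O(\varepsilon)$. Taking $p=\Phi(T_k)$ and using (17), one gets

$$\mathrm E|\phi(T_k)-\vartheta c_\vartheta|=O(\varepsilon+\mu^{-1/2}).\tag{22}$$

Since $\hat\varphi_i=c_\vartheta\sigma^2g_i/D_Q$, Lemma 3 now yields

$$\mathrm E\Big|\frac\sigma\vartheta M_1(T_k)+\hat\varphi_i\Big|=O(\sigma\varepsilon\rho),\qquad k=1,2.\tag{23}$$

The case $k=1$ and (18) give (21). □

No relation between $\mu$ and $N$ is required. The theorem gives $\varphi_i/\hat\varphi_i\to1$ whenever $\sqrt N\sigma|g_i|/D_Q$ stays away from zero. This holds, for example, if $D_Q^2=\Theta(N)$ and $\sigma$ and $y_i$ are fixed with $g_i\ne0$. Near the zeros of $g_i$ the statement is additive, as is the expansion in [11, Eq. (69)].

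**Remark 1.** The auxiliary limit [11, Theorem 1] was not needed, but it follows from the same concentration effect as (17). For $a\ge1$ and continuous $h_x:[0,1]\to[0,1]$,

$$\frac{\int_0^1t^{\lambda-\mu-1}(1-t)^{\mu-a}h_x(t)\,\mathrm dt}{\mathrm B(\lambda-\mu,\mu)}=\frac{\Gamma(\mu-a+1)\,\Gamma(\lambda)}{\Gamma(\mu)\,\Gamma(\lambda-a+1)}\;\mathrm E[h_x(1-U)],$$

where $U\sim\mathrm{Beta}(\mu-a+1,\lambda-\mu)$. As $\mu\to\infty$, the prefactor tends to $\vartheta^{1-a}$, the mean of $U$ tends to $\vartheta$, and its variance tends to zero. The expression thus converges to $\vartheta^{1-a}h_x(1-\vartheta)$ and is bounded uniformly in $x$. By dominated convergence, the limit may be integrated over $x$ against a polynomial times a normal density, which is the assertion of that theorem.

## 4. Second order progress rate

Squaring the $i$-th component of (2) gives

$$\varphi_i^{\mathrm{II}}=2y_i\varphi_i-\frac1{\mu^2}\big(E^{(2)}+2E^{(1,1)}\big),\tag{24}$$

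where

$$E^{(2)}:=\sum_{m=1}^\mu\mathrm E[x_{m;\lambda}^2],\qquad E^{(1,1)}:=\sum_{1\le m<n\le\mu}\mathrm E[x_{m;\lambda}x_{n;\lambda}].$$

The mixed term leads to the five-fold integral of [11]. Here it factorizes because of (16).

**Proposition 2.** *One has*

$$E^{(2)}=\lambda\sigma^2\,\mathrm E[M_2(T_1)],\qquad2E^{(1,1)}=\lambda(\lambda-1)\sigma^2\,\mathrm E[M_1(T_2)^2].\tag{25}$$

*As $\mu\to\infty$ with $N$, $\mathbf y$, $\sigma$, and $\vartheta$ fixed,*

$$\frac{E^{(2)}}\mu\to\frac{\sigma^2}\vartheta M_2(t_\vartheta),\qquad\frac{E^{(1,1)}}{\mu(\mu-1)}\to\frac12\Big[\frac\sigma\vartheta M_1(t_\vartheta)\Big]^2.\tag{26}$$

**Proof.** By symmetry among the offspring,

$$E^{(2)}=\lambda\sigma^2\,\mathrm E\big[(\xi_i^{(1)})^2\chi_1\big],\qquad2E^{(1,1)}=\lambda(\lambda-1)\sigma^2\,\mathrm E\big[\xi_i^{(1)}\xi_i^{(2)}\chi_1\chi_2\big].$$

Insert (16) and condition on $T_1$ and $T_2$, respectively. Offspring 1, offspring 2, and $T_2$ are independent, so (25) follows. The limits follow from (19). □

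In view of (20), the limits (26) are Theorems 3 and 4 of [11].

**Theorem 2 (Second order progress rate).** *For all $\mathbf y\in\mathbb R^N$ and $\sigma>0$,*

$$\varphi_i^{\mathrm{II}}=2y_i\varphi_i-\frac{\sigma^2}\mu\big(1+O(\varepsilon)\big)-\hat\varphi_i^2+O(\sigma^2\varepsilon^2\rho).\tag{27}$$

*In particular, if $N,\mu\to\infty$ with constant $\vartheta$ and $\mu=o(N)$, and equipartition (6) holds, then*

$$\begin{aligned}\varphi_i^{\mathrm{II}}&=2y_i\varphi_i-\frac{\sigma^2}\mu\big(1+o(1)\big)\\&=c_\vartheta\frac{\sigma^2}{D_Q}\Big(4y_i^2+\mathrm e^{-\frac12(\alpha\sigma)^2}2\alpha Ay_i\sin(\alpha y_i)\Big)-\frac{\sigma^2}\mu+o\Big(\frac{\sigma|y_i|}{\sqrt N}+\frac{\sigma^2}\mu\Big).\end{aligned}\tag{28}$$

**Proof.** By Lemma 3, $M_2=F+O(\varepsilon)$. With (17) and (25) this gives

$$\frac{E^{(2)}}{\mu^2}=\frac{\sigma^2}{\mu\vartheta}\big(\vartheta+O(\varepsilon)\big).$$

Again by Lemma 3, both $\sigma M_1(T_2)/\vartheta$ and $\hat\varphi_i$ are $O(\sigma\varepsilon)$. Factoring the difference of their squares and applying (23) with $k=2$ yields

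$$\frac{2E^{(1,1)}}{\mu^2}=\Big(1-\frac1\lambda\Big)\,\mathrm E\Big[\Big(\frac\sigma\vartheta M_1(T_2)\Big)^2\Big]=\hat\varphi_i^2+O(\sigma^2\varepsilon^2\rho).$$

Inserting both expressions into (24) proves (27). Under (6), the last two terms of (27) are $O(\sigma^2/N)$, which is $o(\sigma^2/\mu)$ for $\mu=o(N)$. This gives the first line of (28). The second line follows from Theorem 1. □

Equation (27) also explains the condition $\mu=o(N)$. If $|\hat\varphi_i|$ is of order $\sigma/\sqrt N$, the additional loss $\hat\varphi_i^2$ is negligible against $\sigma^2/\mu$ only under this condition.

**Remark 2.** Keeping the middle term of $M_2$ in (14) and using (22) gives the refinement

$$\frac{E^{(2)}}{\mu^2}=\frac{\sigma^2}\mu\Big(1-c_\vartheta\frac{\sigma^2b_i}{D_Q}+O(\varepsilon\rho)\Big).$$

The intermediate formulas [11, Eqs. (119), (147)] have $\sigma^2b_i+\mathrm E[Q_i]$ in place of $\sigma^2b_i$, because $\mathrm E[Q_i]$ is neglected in [11, Eq. (81)]. The difference concerns a lower order term and does not affect (3).

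## 5. Conclusion and outlook

The progress rates of Omeradzic and Beyer have been proved under component equipartition, with $\mu=o(N)$ for the second order formula, and without assuming a normally distributed quality gain. The threshold identity (16) reduces both rates to two truncated moments, and the expansion (15) evaluates them. The damping factor $\mathrm e^{-(\alpha\sigma)^2/2}$ appears because, to leading order, the ES responds to the slope of $f_i$ averaged over the mutations.

Only single generations have been considered. The evolution equations of [11, Sec. 5] neglect fluctuations and are compared with experiments there. Their validity over many generations does not follow from the present bounds. The term $\varepsilon^{1/2}$ in $\rho$ stems from the Cauchy–Schwarz step in Lemma 2 and is not claimed to be optimal.
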